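\documentclass[11pt]{article}
\usepackage{fullpage,times,natbib,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{Can Convolutional ResNets Be Trained to Match Linear Predictors?}
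\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shamir (2018) proved that a residual unit followed by a linear output layer has no local minima worse than the best linear predictor, provided that the unit ends in a fully connected layer. He also proved that stochastic gradient descent (SGD) matches linear predictors if the skip connection is rerouted to the output. We show that no such training guarantee holds in general for an ordinary convolutional unit, and determine exactly when it fails for wide, randomly initialized units. Suppose the input has $n$ pixels and $C$ channels. If $C$ times the area of the unit's receptive field is at least $n$, then gradient flow matches the best linear predictor on every training set. If it is less than $n$, then there is a training set on which a linear predictor is nearly perfect, and yet, with probability as close to one as we like, the network never does noticeably better than predicting zero. Under a mild condition on the image size, the label is simply one of the input pixels. The same training set works for all depths with the given receptive field, all Lipschitz non-polynomial activations, and all sufficiently large widths. For smooth activations, it also defeats projected SGD.
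\end{abstract}

\section{Introduction}

Residual networks \citep{he2016deep} are built from units of the form $\bx\mapsto\bx+g(\bx)$, where the branch $g$ is a small neural network. Setting $g=0$ removes the unit, so one may hope that inserting it can never make the outcome of training worse. \citet{shamir2018} studied the first non-trivial case of this hope. He compared the network
\begin{equation}\label{eq:net}
\bx~\mapsto~\bw^\top\left(\bx+Vf_\theta(\bx)\right)
\end{equation}
to the linear predictor $\bx\mapsto\bw^\top\bx$, and proved two results for arbitrary $f_\theta$ and arbitrary data. First, if $V$ ranges over all matrices, then no local minimum is worse than the best linear predictor. Second, if the network is changed to $\bw^\top\bx+\bv^\top f_\theta(\bx)$, then SGD attains the linear level.

Each result alters the architecture: in actual ResNets, $V$ is a convolution and the branch has no output weights of its own. The full matrix was adopted for ease of analysis, and \citet{kawaguchi2019} name constrained $V$ as a problem for future work. Whether training succeeds on \eqref{eq:net} itself is discussed, and left unresolved, in Sec.~4 of \citet{shamir2018}. A bad local minimum would not settle this, since a randomly initialized network might never meet it. Indeed, the theory of over-parameterization suggests that a wide enough branch should remove any such difficulty.

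In this paper, we show that it does not. Consider \eqref{eq:net} with a convolutional branch of any depth, wide hidden layers and Gaussian initialization. Let the inputs be $D$-dimensional images with $n$ pixels and $C$ channels, and let $r$ be the side of the branch's receptive field. We prove that gradient flow matches linear predictors on every training set \emph{if and only if}
\[
C\,r^D~\geq~n~.
\]
The main part is the lower bound. Below the threshold, training can lose essentially all that a linear predictor gains over predicting zero. This happens with high probability, persists for all time, and can occur when the target is a single input pixel. For example, on $32\times 32$ images, a unit with two $3\times3$ convolutions fails in this way for every $C\leq 40$, and succeeds for every $C\geq 41$.

We define the setting in \secref{sec:setting} and state the threshold in \secref{sec:threshold}. \secref{sec:width} describes the valley that traps the network, and explains why a wide branch falls into it. \secref{sec:sgd} extends the lower bound to SGD. The proofs are collected in \secref{sec:proofs}, and Appendix~\ref{app:zero} treats zero padding.

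\subsection*{Related Work}

The landscape theorem of \citet{shamir2018} was extended to vector-valued outputs by \citet{kawaguchi2019}, and to several residual units, under additional conditions, by \citet{yun2019} and \citet{chen2021}. These works use unconstrained matrices, and concern critical points rather than the outcome of training.

Gradient descent is known to reach zero training loss on sufficiently wide residual and convolutional networks \citep{du2019,allenzhu2019}. There, the representation carried by the skip connections is widened along with the hidden layers. In \eqref{eq:net}, it has the $C$ channels of the input, however wide the branch is. Our analysis of the start of training is a variant of the lazy-training arguments in those papers and in \citet{jacot2018} and \citet{chizat2019}. Our lower bound must also control all later times, when the parameters may move arbitrarily far.

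Convolutional networks can have spurious local minima, even with linear activations \citep{kohn2022}. For one non-overlapping filter and Gaussian inputs, \citet{du2018} show that gradient descent converges to such a minimum with constant probability, and \citet{liu2019} show that a shortcut connection helps to avoid it. For fully connected one-hidden-layer networks, spurious valleys disappear at large width \citep{venturi2019}. The valley constructed here persists at all large widths.

Our construction draws on ideas from low-rank matrix problems. Unequal weights create local minima in low-rank approximation \citep{srebro2003}, a few observed entries can trap a factorization on one side of a singular set \citep{razin2020}, and gradient methods can fail on realizable completion problems \citep{yalcin2022}. We show that weight sharing imposes a rank constraint on the whole nonlinear network, and that this constraint can separate a random initialization from a linear target.

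\section{Setting and Preliminaries}\label{sec:setting}

An image $\bx$ assigns a vector $\bx(i)\in\reals^C$ to each of the $n=N^D$ pixels $i\in\mathbb{Z}_N^D$. Thus, padding is circular until Appendix~\ref{app:zero}. Distances between pixels are cyclic $\ell_\infty$ distances. For odd $k$, let $S_k=\{-\frac{k-1}{2},\ldots,\frac{k-1}{2}\}^D$. The \emph{$k$-window} of $\bx$ at $i$ is the array $(\bx(i+a))_{a\in S_k}$. We write $\norm{\cdot}$ for the Euclidean norm of a vector or parameter tuple, and for the spectral norm of a matrix.

The branch has $L\geq2$ layers with odd filter sides $k_1,\ldots,k_L$, and each hidden layer has $m$ channels. Starting from $f^0=\bx$, it computes
\[
f^l(i)=\sigma\Big(\mathbf{b}_l+\sum_{a\in S_{k_l}}W_{l,a}f^{l-1}(i+a)\Big)\in\reals^m~,\qquad l=1,\ldots,L-1~.
\]
The prediction is
\[
P_\Theta(\bx)=\sum_i\bw(i)^\top\Big(\bx(i)+\sum_{a\in S_{k_L}}V_a f^{L-1}(i+a)\Big)~.
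\]
This is \eqref{eq:net} with convolutional $V$ and $f_\theta$. All of $\Theta=(\bw,V,\theta)$ is trained, where $\theta$ collects the $W_{l,a}$ and $\mathbf{b}_l$. We put
\[
r=1+\sum_{l=1}^L(k_l-1)~,\qquad R=Cr^D~.
\]
A training set is a finite list of examples $(\bx,y)$, with repetitions allowed. Writing $\E$ for the average over this list, we compare
\[
F(\Theta)=\E\left[\ell(P_\Theta(\bx);y)\right]\qquad\text{and}\qquad F_{lin}(\bw)=\E\left[\ell(\bw^\top\bx;y)\right].
\]
In particular, $F_{lin}(\bzero)$ is the loss of always predicting zero. The following assumptions hold throughout.

\begin{assumption}\label{ass:act}
The activation $\sigma$ is Lipschitz and is not a polynomial. The loss $\ell(p;y)$ is non-negative, convex and continuously differentiable in $p$.
\end{assumption}

\begin{assumption}\label{ass:init}
The entries of $\Theta_0=(\bw_0,V_0,\theta_0)$ are independent centered Gaussians. Those of $\bw_0$ share a positive variance that does not depend on $m$, and so do the biases. The weights of layer $l$ have variance $c_l$ divided by the fan-in, for constants $c_1,\ldots,c_{L-1}>0$ and $c_L\geq0$.
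\end{assumption}

Taking $c_L=0$ covers the practice of initializing the branch output at zero. To include the ReLU, we use only two properties of gradient flow.

\begin{definition}\label{def:flow}
A \emph{gradient flow} is a locally absolutely continuous curve $\Theta(t)$, $t\geq 0$, with $\Theta(0)=\Theta_0$, such that for almost every $t$,
\[
\dot V=-\nabla_VF(\Theta)\qquad\text{and}\qquad\frac{d}{dt}F(\Theta)=-\norm{\dot\Theta}^2~.
\]
\end{definition}

For smooth $\sigma$, solutions of $\dot\Theta=-\nabla F(\Theta)$ qualify. For the ReLU and the squared loss, so do all solutions of the Clarke subgradient flow, because locally Lipschitz semialgebraic functions obey the chain rule along absolutely continuous curves \citep[Sec.~5]{davis2020}.

\section{An Exact Threshold for Competitiveness}\label{sec:threshold}

Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
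Suppose $Cr^D<n$, let $\ell(p;y)=(p-y)^2$, and fix $\epsilon,\delta\in(0,1)$. There is a training set with at most $(n+1)^2$ distinct examples, and with all input entries and labels in $[0,1]$, such that:
\begin{enumerate}
\item $F_{lin}(\bzero)>0$ and $\min_\bw F_{lin}(\bw)\leq\epsilon F_{lin}(\bzero)$. If $N\geq4r-2$, then the label equals one fixed coordinate of the input, so $\min_\bw F_{lin}(\bw)=0$.
\item For all sufficiently large $m$, with probability at least $1-\delta$ over $\Theta_0$, every gradient flow satisfies
\[
F(\Theta(t))~\geq~(1-\epsilon)\,F_{lin}(\bzero)\qquad\text{for all }t\geq0~.
\]
\end{enumerate}
The training set depends only on $N,D,C,r,\epsilon,\delta$.
\end{theorem}

Note that the data are fixed before the activation, the width and the initialization are chosen. The failure is purely one of optimization: it concerns the training loss, and the network expresses every linear predictor with $V=0$.

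The condition $Cr^D<n$ cannot be relaxed at all:

\begin{theorem}\label{thm:upper}
Suppose $Cr^D\geq n$. For any training set and any $\epsilon>0$, with probability tending to $1$ as $m\to\infty$, every gradient flow satisfies
\[
\lim_{t\to\infty}F(\Theta(t))~\leq~\inf_\bw F_{lin}(\bw)+\epsilon~.
\]
\end{theorem}

Call an architecture \emph{competitive} if it satisfies the conclusion of \thmref{thm:upper} for the squared loss.

\begin{corollary}
A convolutional residual unit is competitive if and only if $Cr^D\geq n$. In particular, a unit with $L\geq 2$ layers of $3\times3$ filters is competitive on $N\times N$ images if and only if $2L+1\geq N/\sqrt{C}$.
\end{corollary}

So a branch has to be deep enough in order to be harmless. On $32\times32$ images with $16$ channels, we can match linear predictors with no branch at all, or with a wide branch of at least four layers, but not with one of two or three layers.

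\begin{remark}[Scope]
\thmref{thm:lower} is a worst-case statement. Its training set is very unbalanced, and a rare example accounts for most of $F_{lin}(\bzero)$. We do not quantify the width required in either theorem. As in \citet{shamir2018}, the output layer is fully connected, with no pooling before it.
\end{remark}

\section{Effects of Width}\label{sec:width}

Both theorems start from a description of what a wide branch does at the beginning of training. Let $r'=r-k_L+1$, and write $\bx[i]$ for the $r'$-window of $\bx$ at $i$. The feature $f^{L-1}(i)$ is a function of $\bx[i]$. Hence our networks are among the \emph{idealized predictors}
\begin{equation}\label{eq:ideal}
\bx~\mapsto~\sum_i\bw(i)^\top\Big(\bx(i)+\sum_{a\in S_{k_L}}G_a(\bx[i+a])\Big)~,
\end{equation}
where the $G_a$ are arbitrary functions from $r'$-windows to $\reals^C$. Let $F^*(\bw)$ be the infimum of the training loss of \eqref{eq:ideal} over $G$, with $\bw$ held fixed. A wide network approaches this value before $\bw$ has time to move.

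\begin{theorem}\label{thm:early}
Fix a training set, a number $\tau$, and a compact set $\Kcal$ on which $F^*(\bw)<\tau$. With probability tending to $1$ over $(V_0,\theta_0)$ as $m\to\infty$, the following holds for all $\bw_0\in\Kcal$: every gradient flow reaches a point with $F<\tau$ along a path of length at most $m^{-1/4}$.
\end{theorem}

Above the threshold, \eqref{eq:ideal} expresses every linear predictor using a generic fixed $\bw$, and \thmref{thm:upper} follows. Below the threshold, $\bw$ may have to move. In itself this is no obstacle, since $\bw$ is trained too. The next theorem shows that the early progress can make the necessary motion impossible.

Call a predictor \emph{$r$-local with output weights $\bw$} if it has the form $\sum_i\bw(i)^\top\Gamma(\text{$r$-window of $\bx$ at $i$})$ for some function $\Gamma$. This includes our networks and the idealized predictors. It also includes any stack of convolutional residual units whose total receptive field has side $r$.

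\begin{theorem}\label{thm:valley}
Under the hypotheses of \thmref{thm:lower}, there are a training set of the kind described there satisfying part 1, a number $\tau$, and an open set $\Wcal$ with $\Pr(\bw_0\in\Wcal)>1-\delta$, such that:
\begin{enumerate}
\item $F^*(\bw)<\tau$ for all $\bw\in\Wcal$.
\item Consider any path of $r$-local predictors along which the output weights vary continuously. If these weights start in $\Wcal$, and the loss never exceeds $\tau$, then the loss never drops below $(1-\epsilon)F_{lin}(\bzero)$.
\end{enumerate}
\end{theorem}

The idea is as follows. Light a single pixel with intensity $z$, and record the network's response as a function of the pixel's position. Because of weight sharing, this vector lies in a subspace of dimension at most $R$, which depends on $\bw$ but not on $z$ or on the branch. On any $R+1$ positions, the responses therefore obey a linear relation $\nu$ that is common to all intensities. If the label is the value of pixel $\alpha$, a perfect predictor needs $\nu_\alpha=0$, whereas a random $\bw$ has $\nu_\alpha\neq0$.

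We add examples containing faint decoy pixels. While $\nu_\alpha\neq0$, the network can fit these examples only by responding to the decoys, and a wide branch does so immediately. From then on, making $\nu_\alpha$ small relative to the other entries of $\nu$ amplifies the response to a decoy placed at $\alpha$. We penalize that response, so the loss rises before anything is gained on the target.

\section{Failure of SGD Without a Skip Connection to the Output}\label{sec:sgd}

We now consider the algorithm of \citet[Thm.~4]{shamir2018}, namely projected SGD:
\[
\Theta_{k+1}=\Pi_\Mcal\left(\Theta_k-\eta\,\bg_k\right)~.
\]
Here $\bg_k$ is the gradient at $\Theta_k$ of the loss on an independently and uniformly drawn training example, and $\Pi_\Mcal$ is the Euclidean projection onto $\Mcal$. For the architecture $\bw^\top\bx+\bv^\top f_\theta(\bx)$ on a bounded convex product domain, that theorem takes $\eta$ of order $1/\sqrt T$. It shows that with high probability, one of the first $T$ iterates is within $\Ocal(1/\sqrt T)$ of the best linear predictor in the domain. For the unmodified convolutional unit, the gap does not even tend to zero.

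\begin{theorem}\label{thm:sgd}
Under the hypotheses of \thmref{thm:lower}, suppose that $\sigma$ is infinitely differentiable (for instance tanh, softplus or GELU). The training set can be chosen so that for all sufficiently large $m$, the following also holds with probability at least $1-\delta$ over $\Theta_0$. Let $\Mcal$ be any product of two closed Euclidean balls, one for $(\bw,V)$ and one for $\theta$, that contains the unit ball around $\Theta_0$. Let $\eta=\eta(T)>0$ satisfy $\eta\log T\to0$. Then
\[
\lim_{T\to\infty}~\Pr\Big(\min_{k\leq T}F(\Theta_k)\geq(1-\epsilon)F_{lin}(\bzero)~\Big|~\Theta_0\Big)~=~1~.
\]
\end{theorem}

The balls may be arbitrarily large, so the failure is not caused by the constraint.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of \thmref{thm:early}}

The feature $f^l(i)$ is a function $\phi_l(p)$ of the window $p$ of side $1+\sum_{j\leq l}(k_j-1)$ at $i$. Let $\Phi_l$ be the matrix with columns $\phi_l(p)$, one for each distinct such window in the training set. The following fact is standard, and we include the argument for completeness.

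\begin{lemma}\label{lem:gram}
At initialization, for each $l=1,\ldots,L-1$, the matrix $\frac1m\Phi_l^\top\Phi_l$ converges in probability to a positive definite matrix.
\end{lemma}

\begin{proof}
We use induction on $l$. For $l=1$, let $\bv_p=p$. For $l>1$, let $\bv_p$ be the concatenation of $\phi_{l-1}(p')/\sqrt m$ over the $k_l^D$ sub-windows $p'$ of $p$. Distinct windows differ in some sub-window. So by the induction hypothesis, the Gram matrix of the $\bv_p$ converges in probability to that of some fixed, pairwise distinct vectors $\bar\bv_p$.

Given the earlier layers, the rows of $\Phi_l$ are independent copies of $(\sigma(\mathbf{a}^\top\bv_p+b))_p$, where $\mathbf{a}$ and $b$ have independent Gaussian entries of fixed positive variances. Since $\sigma$ is Lipschitz, Chebyshev's inequality shows that $\frac1m\Phi_l^\top\Phi_l$ converges in probability to the matrix with entries
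\[
\E_{\mathbf{a},b}\left[\sigma(\mathbf{a}^\top\bar\bv_p+b)\,\sigma(\mathbf{a}^\top\bar\bv_{p'}+b)\right].
\]
If $\xi$ is in its kernel, then by continuity $\sum_p\xi_p\sigma(\mathbf{a}^\top\bar\bv_p+b)=0$ for all $\mathbf{a},b$. For continuous non-polynomial $\sigma$, the functions $\bv\mapsto\sigma(\mathbf{a}^\top\bv+b)$ span a dense subspace of the continuous functions on any compact set \citep{leshno1993}. Applying this to the finite set $\{\bar\bv_p\}$ gives $\xi=0$.
\end{proof}

We turn to the theorem. For fixed $G$, the loss of \eqref{eq:ideal} is continuous in $\bw$. By compactness, there are $\gamma>0$ and a finite list of choices of $G$ such that every $\bw$ within distance $\gamma$ of $\Kcal$ has loss at most $\tau-\gamma$ with one of them. Put $\Phi=\Phi_{L-1}$, and regard each $G_a$ as a matrix with one column per window.

Fix $\delta'>0$. Below, $\Ocal(\cdot)$ may depend on $\delta'$ but not on $m$ or $\bw_0$. For large $m$, the following hold at initialization with probability at least $1-\delta'$: the matrix $\Phi$ has full column rank, and
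\[
\norm{\Phi^+}=\Ocal(m^{-1/2}),\qquad\norm{\Phi_l}=\Ocal(\sqrt m),\qquad\norm{V_a},~\norm{V_a\Phi}=\Ocal(1),\qquad \norm{W_{l,a}}=\Ocal(1)~~(l\geq2).
\]
Here $\Phi^+$ is the pseudoinverse. These bounds follow from \lemref{lem:gram}, the usual bound on the norm of a Gaussian matrix, and the fact that given $\Phi$, the entries of $V_a\Phi$ are Gaussians of variance $\Ocal(1)$. On this event, $F(\Theta_0)=\Ocal(1)$.

Now let $\norm{\Theta-\Theta_0}\leq\rho\leq m^{-1/4}$. Since $\sigma$ is Lipschitz, induction on $l$ shows that each $\Phi_l$ differs from its initial value by $\Ocal(\rho\sqrt m)$. So for large $m$, at the point $\Theta$ we still have $\Phi^+\Phi=I$ and $\norm{\Phi^+}=\Ocal(m^{-1/2})$, and moreover $\norm{V_a\Phi}=\Ocal(1+\rho\sqrt m)$. Choose $G$ from the list to suit the current $\bw$, and define
\[
\Delta_a=(G_a-V_a\Phi)\Phi^+~.
\]
Then $(V_a+\Delta_a)\Phi=G_a$, so $F(\bw,V+\Delta,\theta)\leq\tau-\gamma$. Also, $\norm{\Delta}\leq K(m^{-1/2}+\rho)$ for a constant $K$. As $F$ is convex in $V$, whenever $F(\Theta)\geq\tau$ we get
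\begin{equation}\label{eq:grad}
\norm{\nabla_VF(\Theta)}~\geq~\frac{\gamma}{K(m^{-1/2}+\rho)}~.
\end{equation}

Let $\rho(t)$ be the length of the flow up to time $t$, and suppose that $F\geq\tau$ as long as $\rho(t)\leq m^{-1/4}$. During that time $\dot\rho\geq\norm{\nabla_VF}$, so by \eqref{eq:grad}, $\rho$ reaches $m^{-1/4}$ at a finite time $t_1$. Since $F\geq0$,
\[
F(\Theta_0)~\geq~\int_0^{t_1}\dot\rho^2\,dt~\geq~\int_0^{t_1}\frac{\gamma\dot\rho}{K(m^{-1/2}+\rho)}\,dt~=~\frac\gamma K\log\left(1+m^{1/4}\right).
\]
For large $m$, this contradicts $F(\Theta_0)=\Ocal(1)$. As $\delta'$ was arbitrary, the theorem follows.

\subsection{Proof of \thmref{thm:upper}}\label{sec:proofupper}

Let $H(\bw)$ be the $n\times R$ matrix of shifted channels of $\bw$:
\[
H(\bw)_{j,(c,a)}=w_c(j-a)~,\qquad j\in\mathbb{Z}_N^D,\quad c\in\{1,\ldots,C\},\quad a\in S_r~.
\]
We determine its generic rank by an argument from the proof of Snevily's conjecture by \citet{arsovski2011}.

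\begin{lemma}\label{lem:det}
Suppose each entry of a square matrix is a variable, and no variable occurs twice in a row or in a column. Then its determinant is a non-zero polynomial.
\end{lemma}

\begin{proof}
Pick a variable that occurs $p\geq1$ times. The coefficient of its $p$-th power in the determinant is, up to sign, the determinant obtained by deleting the $p$ rows and $p$ columns in which it occurs. This is non-zero by induction on the size, the empty determinant being $1$.
\end{proof}

The matrix $H(\bw)$ has $C\min\{r,N\}^D$ formally distinct columns, and the lemma applies to every square submatrix of these. Hence if $Cr^D\geq n$, the open set of $\bw$ for which $H(\bw)$ has rank $n$ has full measure.

For each $a\in S_r$, fix a decomposition
\begin{equation}\label{eq:split}
a=a_1+a_2~,\qquad a_1\in S_{k_L},\quad a_2\in S_{r'}~,
\end{equation}
in which each coordinate of $a_1$ lies between $0$ and that of $a$. Given any $C\times C$ matrices $(A_a)_{a\in S_r}$, we can realize the predictor $\sum_i\bw(i)^\top\sum_aA_a\bx(i+a)$ in \eqref{eq:ideal}. To do so, include the term $p\mapsto A_a\,p(a_2)$ in $G_{a_1}$, using $A_0-I$ in place of $A_0$.

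This predictor is linear. Its coefficient vector on input channel $c'$ is $H(\bw)\bu$, where $u_{(c,a)}=(A_a)_{c,c'}$. So when $H(\bw)$ has rank $n$, we obtain every linear predictor, and $F^*(\bw)\leq\inf F_{lin}$. It remains to apply \thmref{thm:early} with $\tau=\inf F_{lin}+\epsilon$, and with compact sets of such $\bw$ whose probability approaches $1$. The loss does not increase afterwards.

\subsection{Proof of \thmref{thm:valley}}

Let $\be_j$ be the image with a $1$ in the first channel of pixel $j$, and zeros elsewhere. The \emph{responses} of a predictor $P$ are the numbers
\[
M(z,j)=P(z\be_j)-P(\bzero)~,\qquad z>0~.
\]

\begin{lemma}\label{lem:resp}
Let $P$ be $r$-local with output weights $\bw$.
\begin{enumerate}
\item For every $z$, there is $\bu_z\in\reals^R$ with $M(z,\cdot)=H(\bw)\bu_z$.
\item If $j,j'$ are at distance at least $r$, then $P(z\be_j+z'\be_{j'})=P(\bzero)+M(z,j)+M(z',j')$.
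\end{enumerate}
Conversely, for any $\bw$, every family $(\bu_z)_{z>0}$ is realized by an idealized predictor with $P(\bzero)=0$.
\end{lemma}

\begin{proof}
Let $p_{z,a}$ be the window with $z$ in the first channel at offset $a$, and zeros elsewhere. Then
\[
M(z,j)=\sum_{a\in S_r}\bw(j-a)^\top\left(\Gamma(p_{z,a})-\Gamma(0)\right),
\]
which is part 1. Part 2 holds because no $r$-window contains both pixels.

For the converse, use \eqref{eq:split}. On the $r'$-window $p_{z,a_2}$, let $G_{a_1}$ take the value $((\bu_z)_{(c,a)})_c$, subtracting $z$ from the first coordinate when $a=0$ to cancel the skip connection. Set all other values of $G$ to zero.
\end{proof}

\paragraph{The set $\Wcal$.}
Since $R<n$, we have $r<N$, and we can fix a set $I$ of $R+1$ pixels with two distinguished elements $\alpha\neq\beta$. If $N\geq4r-2$, we choose $\alpha$ and $\beta$ at distance $2r-1$. Write $J=I\setminus\{\alpha\}$, and let $H_I,H_J$ consist of the corresponding rows of $H$.

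A \emph{relation for $\bw$} is a vector $\nu\in\reals^I$ with $\nu_\alpha=1$ and $\nu^\top H_I(\bw)=0$. By \lemref{lem:resp}, any relation satisfies
\begin{equation}\label{eq:rel}
M(z,\alpha)+\sum_{j\in J}\nu_jM(z,j)=0\qquad\text{for all }z~.
\end{equation}
There is exactly one relation if and only if $H_J(\bw)$ is invertible, and it is then continuous in $\bw$. By \lemref{lem:det}, all $R\times R$ minors of $H_I(\bw_0)$ are almost surely non-zero. So $\bw_0$ almost surely has a unique relation, and this relation has no zero entry. For $B_0>1$, let
\[
\Wcal=\left\{\bw~:~H_J(\bw)\text{ is invertible, and }1/B_0<|\nu_j|<B_0\text{ for all }j\in I\right\}.
\]
This set is open and invariant under scaling. Fix $B_0$ so that $\Pr(\bw_0\in\Wcal)>1-\delta$. The choice does not depend on the variance of $\bw_0$.

\paragraph{The training set.}
Put $B=3\sqrt R\,B_0^2$ and $\Lambda=12B^2$, and fix a rational number $0<\omega\leq(24\Lambda RB)^{-2}$. Let $s\in(0,1/2)$ be the square of a rational number, and define
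\[
\mu=s^{3/2}~,\qquad h=\omega B^2s^2~,\qquad\tau=\mu+3h~.
\]
We take $s$ small enough that
\begin{equation}\label{eq:small}
50\mu^2\Lambda^2R^2\leq h~,\qquad Rs^2\leq\epsilon\mu~,\qquad\mu-h\geq(1-\epsilon)\left(\mu+(2R+4)s^2\right).
\end{equation}
Choose distinct decoy intensities $z_q\in(0,s/4]$ for $q\in J$. The examples and their weights are as follows.
\begin{center}
\begin{tabular}{c|c|l|l}
Group & Weight of each example & Input & Label\\\hline
1 & $1$ & $\bzero$ & $0$\\
 & & $\be_j$ and $s\be_j$, for $j\in J$ & $0$\\
 & & $2s\be_j$, for $j\in J\setminus\{\beta\}$ & $0$\\
 & & $2s\be_\alpha$ & $2s$\\
 & & $z_q\be_j$, for distinct $q,j\in J$ & $0$\\
 & & $\bx_q$, for $q\in J$ & $y_q$\\\hline
2 & $\omega$ & $z_q\be_\alpha$, for $q\in J$ & $z_q$\\\hline
3 & $\mu$ & $\be_\alpha$ & $1$
\end{tabular}
\end{center}
The pairs $(\bx_q,y_q)$ are defined in the next table, together with a quantity $d_q$ that depends on the predictor.
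\begin{center}
\begin{tabular}{l|c|c|c}
Case & $\bx_q$ & $y_q$ & $d_q$\\\hline
(a) $N\geq4r-2$ and $\mathrm{dist}(q,\alpha)\geq r$ & $z_q\be_q+s\be_\alpha$ & $s$ & $s-M(s,\alpha)$\\
(b) $N\geq4r-2$ and $\mathrm{dist}(q,\alpha)<r$ & $z_q\be_q+2s\be_\beta$ & $0$ & $-M(2s,\beta)$\\
(c) $N<4r-2$ & $z_q\be_q$ & $s$ & $s$
\end{tabular}
\end{center}
In case (b), the pixel $q$ is at distance at least $r$ from $\beta$. So in all cases, \lemref{lem:resp} gives
\begin{equation}\label{eq:dq}
P(\bx_q)-y_q=P(\bzero)+M(z_q,q)-d_q~.
\end{equation}

The weights are rational, so they can be realized by repeating examples. Rescaling the loss merely rescales $\tau$. For the rest of this proof, we therefore let $F$, $F^*$ and $F_{lin}$ refer to the weighted \emph{sum} of squared errors. We have
\[
\mu~\leq~F_{lin}(\bzero)~\leq~\mu+(2R+4)s^2~.
\]
If $N\geq4r-2$, every label equals $\be_\alpha^\top\bx$. Otherwise, $F_{lin}(\be_\alpha)=Rs^2\leq\epsilon F_{lin}(\bzero)$. This verifies part 1 of \thmref{thm:lower}. The number of distinct examples is $R^2+4R+2\leq(n+1)^2$.

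\paragraph{Proof of part 1.}
Let $\bw\in\Wcal$. The range of $H_I(\bw)$ is exactly $\nu^\perp$. By \lemref{lem:resp}, an idealized predictor with $P(\bzero)=0$ can thus have any responses on $I$ that obey \eqref{eq:rel}. Choose
\[
M(2s,\alpha)=2s,\qquad M(2s,\beta)=-2s/\nu_\beta,\qquad M(z_q,q)=d_q,\qquad M(z_q,\alpha)=-\nu_qd_q~,
\]
and let all other responses on $I$ vanish. Group 1 is then fitted exactly, and group 3 contributes $\mu$. Since $|d_q|\leq2B_0s$, each error in group 2 is at most $3B_0^2s$. Therefore
\[
F^*(\bw)~\leq~\mu+\omega R(3B_0^2s)^2~=~\mu+h~<~\tau~.
\]

\paragraph{Proof of part 2.}
The key step is that below the level $\tau$, a whole range of values of $\norm{\nu}_\infty$ is forbidden.

\begin{lemma}\label{lem:gap}
Let $P$ be an $r$-local predictor with loss $F\leq\tau$, whose output weights have a relation $\nu$ with $\norm{\nu}_\infty\leq2\Lambda$. Then $F\geq\mu-h$ and $\norm{\nu}_\infty\leq\Lambda$.
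\end{lemma}

\begin{proof}
Let $E_1,E_2$ be the Euclidean norms of the errors on groups 1 and 2, so that
\[
F=E_1^2+\omega E_2^2+\mu(P(\be_\alpha)-1)^2~.
\]
We have $|P(\bzero)|\leq E_1$. Hence $M(z,j)$ is within $2E_1$ of the label for each input $z\be_j$ in group 1. By \eqref{eq:dq}, also $|M(z_q,q)-d_q|\leq2E_1$. Substituting these approximate values for $R$ of the terms in \eqref{eq:rel} incurs a total error of at most $4\Lambda RE_1$.

First take $z=1$ in \eqref{eq:rel}. This gives $|M(1,\alpha)|\leq4\Lambda RE_1$, so $|P(\be_\alpha)|\leq5\Lambda RE_1$. Consequently,
\[
\mu(P(\be_\alpha)-1)^2~\geq~\mu-10\mu\Lambda RE_1~\geq~\mu-\tfrac12E_1^2-50\mu^2\Lambda^2R^2~,
\]
and \eqref{eq:small} yields
\[
F~\geq~\mu-h+\tfrac12E_1^2+\omega E_2^2~.
\]
This proves the first claim. Since $F\leq\mu+3h$, it also gives $E_1\leq\sqrt{8h}\leq3B\sqrt\omega\,s$ and $E_2\leq2Bs$. By the choice of $\omega$, it follows that
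\[
4\Lambda RE_1\leq\frac s2\qquad\text{and}\qquad|M(z_q,\alpha)|\leq E_2+z_q+E_1\leq2Bs+\frac s2~.
\]

Now take $z=s$, $z=2s$ and $z=z_q$ in \eqref{eq:rel}. We obtain, respectively,
\begin{equation}\label{eq:three}
|M(s,\alpha)|\leq\frac s2~,\qquad|2s+\nu_\beta M(2s,\beta)|\leq\frac s2~,\qquad|\nu_qd_q|\leq2Bs+s\leq3Bs~.
\end{equation}
In cases (a) and (c), we have $|d_q|\geq s/2$, using the first inequality in case (a). The third then gives $|\nu_q|\leq6B$. If case (b) occurs, then $\beta$ itself falls under case (a), so $|\nu_\beta|\leq6B$. The second inequality in \eqref{eq:three} now gives $|M(2s,\beta)|\geq s/(4B)$. Thus in case (b), $|d_q|\geq s/(4B)$, and so $|\nu_q|\leq12B^2=\Lambda$.
\end{proof}

Consider a path as in the theorem. Let $Z$ be the set of times $t$ at which $\bw(t)$ has a relation with $\norm{\nu}_\infty\leq\Lambda$. It contains the starting time, because $B_0\leq\Lambda$. It is closed, by compactness of the set of such $\nu$.

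The set $Z$ is also open. Indeed, let $t\in Z$. The relations for $\bw(t)$ form an affine space. If it contained more than one point, it would contain a relation with $\norm{\nu}_\infty=2\Lambda$, contradicting \lemref{lem:gap}. So $H_J(\bw(t))$ is invertible. At nearby times, there is then a relation with $\norm{\nu}_\infty\leq2\Lambda$, and \lemref{lem:gap} puts these times in $Z$.

Hence $Z$ contains all times. By \lemref{lem:gap} and \eqref{eq:small}, the loss is always at least $\mu-h\geq(1-\epsilon)F_{lin}(\bzero)$.

\subsection{Proof of \thmref{thm:lower}}\label{sec:prooflower}

Take the training set, $\tau$ and $\Wcal$ from \thmref{thm:valley}. Choose a compact set $\Kcal\subset\Wcal$ with $\Pr(\bw_0\in\Kcal)>1-\delta$. For large $m$, the $m^{-1/4}$-neighborhood of $\Kcal$ lies in $\Wcal$. By \thmref{thm:early}, for large $m$ and with probability at least $1-\delta$, every gradient flow has a time $t_0$ such that
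\begin{equation}\label{eq:entry}
\bw(t_0)\in\Wcal~,\qquad F(\Theta(t_0))<\tau~,\qquad\sup_{t\leq t_0}\norm{\Theta(t)-\Theta_0}\leq m^{-1/4}~.
\end{equation}
The loss is non-increasing along the flow. So part 2 of \thmref{thm:valley} gives the required bound for $t\geq t_0$, and monotonicity gives it for $t<t_0$.

\subsection{Proof of \thmref{thm:sgd}}

Repeat \secref{sec:prooflower} with $\epsilon/2$ in place of $\epsilon$, and fix a $\Theta_0$ for which \eqref{eq:entry} holds. Put $\gamma=\tau-F(\Theta(t_0))>0$. On the compact set $\Mcal$, the gradients of all examples are bounded by some $K$, and $\nabla F$ is $\kappa$-Lipschitz for some $\kappa$. All constants below are independent of $T$.

\paragraph{Entering the valley.}
Let $k_0=\lfloor t_0/\eta\rfloor$. By Doob's inequality, the partial sums of $\eta(\bg_k-\nabla F(\Theta_k))$ over the first $k_0$ steps are uniformly $\Ocal(\sqrt\eta)$ in probability. Up to time $t_0$, the flow stays in the interior of $\Mcal$, so the projection is inactive near it. The discrete Gr\"onwall inequality then gives
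\[
\max_{k\leq k_0}\norm{\Theta_k-\Theta(k\eta)}\to0
\]
in probability. Thus, with probability tending to $1$, the claimed bound holds for $k\leq k_0$, and $\bw_{k_0}\in\Wcal$. By \thmref{thm:valley}, it remains to show that $F\leq\tau$ on the polygonal path through $\Theta_{k_0},\ldots,\Theta_T$.

\paragraph{Staying in the valley.}
Following \citet{davis2019}, we track the Moreau envelope
\[
\psi(\Theta)=\min_{\Theta'\in\Mcal}\Big\{F(\Theta')+\frac{\norm{\Theta'-\Theta}^2}{2\lambda}\Big\}~,
\]
where $\lambda>0$ satisfies $\lambda\kappa\leq1/2$ and $\lambda K^2\leq\gamma/2$. By strong convexity, the minimizer $\hat\Theta$ is unique and continuous in $\Theta$. On $\Mcal$, the function $\psi$ is Lipschitz and satisfies $F-\gamma/4\leq\psi\leq F$. Since projection is non-expansive,
\begin{equation}\label{eq:moreau}
\psi(\Theta_{k+1})~\leq~\psi(\Theta_k)+\frac\eta\lambda\langle\bg_k,\hat\Theta_k-\Theta_k\rangle+\frac{\eta^2K^2}{2\lambda}~.
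\end{equation}
By smoothness and the definition of $\hat\Theta$,
\begin{equation}\label{eq:drift}
\langle\nabla F(\Theta),\hat\Theta-\Theta\rangle~\leq~F(\hat\Theta)-F(\Theta)+\frac\kappa2\norm{\hat\Theta-\Theta}^2~\leq~-\frac{\norm{\hat\Theta-\Theta}^2}{4\lambda}~.
\end{equation}

The domain $\Mcal$ is a union of four smooth manifolds, each a product of open balls or spheres. If $\hat\Theta=\Theta$, then $\psi(\Theta)=F(\Theta)$, and $\Theta$ is a critical point of $F$ restricted to the manifold containing it. By Sard's theorem, the values of $\psi$ at such points form a compact set of measure zero. Choose an interval
\[
[b_1,b_2]\subset(\tau-\gamma,~\tau-\gamma/2)~,\qquad b_1<b_2~,
\]
that avoids them. By compactness, $\norm{\hat\Theta-\Theta}$ is bounded away from zero where $\psi\in[b_1,b_2]$. By \eqref{eq:moreau} and \eqref{eq:drift}, there is $c>0$ such that for small $\eta$, the increment of $\psi(\Theta_k)$ has conditional mean at most $-c\eta$ in this region. Moreover, all increments are $\Ocal(\eta)$ in absolute value.

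With probability tending to $1$, we have $\psi(\Theta_{k_0})<b_1$. Suppose that $\psi$ later exceeds $b_2$. Then for small $\eta$, there is a run of some number $u$ of consecutive steps, each starting in $[b_1,b_2]$, over which $\psi$ rises by at least $(b_2-b_1)/2$. The martingale part of this rise is at least $(b_2-b_1)/2+c\eta u$. For given endpoints of the run, Azuma's inequality bounds the probability of this by
\[
\exp\left(-\frac{\left((b_2-b_1)/2+c\eta u\right)^2}{\Ocal(\eta^2)\,u}\right)~\leq~e^{-c'/\eta}
\]
for a constant $c'>0$. There are at most $T^2$ choices of endpoints, and $T^2e^{-c'/\eta}\to0$.

So with probability tending to $1$, we have $F(\Theta_k)\leq b_2+\gamma/4\leq\tau-\gamma/4$ for all $k_0\leq k\leq T$. Between consecutive iterates, $F$ changes by at most $\eta K^2$. Hence for large $T$, we get $F\leq\tau$ on the whole polygonal path, as required.

\appendix

\section{Zero Padding}\label{app:zero}

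Now let the pixels be $\{0,\ldots,N-1\}^D$ with the ordinary $\ell_\infty$ distance, and let each layer read zeros outside the image. For fixed $r$ and $D$, the critical number of channels is still $n/r^D$, up to a boundary term of order $N^{D-1}$.

\begin{theorem}
With zero padding and $N\geq2r-1$, the conclusions of \thmref{thm:lower} and \thmref{thm:sgd} hold if the condition $Cr^D<n$ is replaced by $Cr^D<(N-2r+2)^D$. The conclusion of \thmref{thm:upper} holds if $C\geq\lceil N/r\rceil^D$.
\end{theorem}

\begin{proof}
Features can now detect the border, so we replace windows by \emph{types}. The level-$0$ type of a pixel is its input value, which is $0$ outside the image. For $l\geq1$, a pixel outside the image has a blank level-$l$ type. The level-$l$ type of a pixel $i$ inside the image is the array of level-$(l-1)$ types on $i+S_{k_l}$.

The feature $f^l(i)$ is a function of the level-$l$ type, and vanishes on the blank. Since linearly independent vectors are distinct and non-zero, the induction in \lemref{lem:gram} applies to the non-blank types. Thus \thmref{thm:early} holds, with each $G_a$ an arbitrary function of the level-$(L-1)$ type that vanishes on the blank. A non-blank type at this level determines the zero-extended $r'$-window. For windows inside the image, the window also determines the type.

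For the lower bounds, choose $I$ inside $\{r-1,\ldots,N-r\}^D$. This set has $(N-2r+2)^D$ pixels, and contains two at distance $2r-1$ when $N\geq4r-2$. Every $r$-window that meets it lies inside the image. Hence \lemref{lem:resp} holds for pixels in $I$. In its converse, we set $G$ to zero on all types other than those of interior windows with one lit pixel. Every entry of $H_I(\bw)$ is a variable, so \lemref{lem:det} applies too. The construction and the proofs use no other property of the padding.

For the upper bound, extend $\bw$ by zero in the definition of $H(\bw)$. If $i$ and $i+a$ lie in the image, then so does $i+a_1$, by the choice in \eqref{eq:split}. So the linear predictors constructed in \secref{sec:proofupper} remain available. Finally, cover the image by $\lceil N/r\rceil^D$ cubes of side $r$ contained in it, and let that many channels of $\bw$ be the indicators of their centers. Then $H(\bw)$ has every standard basis vector among its columns. It therefore has rank $n$ for this $\bw$, and hence for almost every $\bw$.
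\end{proof}

\end{document}
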